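# Dimension-Free Defense against Generalized Byzantine Attacks of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the generalized Byzantine model, an attacker may overwrite an α fraction of the entries in every coordinate of the uploaded gradients, so that no worker need be entirely correct. Rules that discard whole workers then fail, and coordinate-wise rules have error proportional to $\sqrt d$ in dimension $d$. We determine when this dependence on the dimension can be removed. The deciding quantity is the VC dimension $V$ of the matrix that marks the exposed entries. We propose ECOR, an Ellipsoid-Constrained Outlier Removal algorithm. For σ-sub-Gaussian gradients and every α < 1/2, its error is $O(\sigma\sqrt{\alpha V\log(1/\alpha)}/(1-2\alpha))$ plus sampling error. For fixed α and $V$, it needs polynomial time and polynomially many workers, and it is told nothing else about the fault pattern. We prove that this error is optimal when α is bounded away from 1/2, that $d^{\Omega(V)}$ workers are necessary, and that bounded variance is not enough. Consequently, forbidding any one fixed submatrix in the fault pattern makes a dimension-free defense possible in polynomial time.

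**Index Terms**—Byzantine Attacks, Distributed Learning, Robust Mean Estimation, VC Dimension, Sum of Squares

## 1 Introduction

In distributed training, $n$ workers compute stochastic gradients and a parameter server combines them. A single false upload can move the average arbitrarily, so the server needs a robust aggregation rule. Since models have many parameters, it matters how the error of this rule grows with the dimension $d$.

Xia, Tao and Li [1] proposed two such rules, FABA and VBOR, which remove gradients that are far from the mean. They pose the problem in the generalized Byzantine model of Xie et al. [2], where faults strike individual entries. They also discuss bit flips and test an attack that changes one coordinate. Their guarantees, however, assume that all faults are confined to a minority of the workers. The same is true of Krum [3]. Coordinate-wise medians and trimmed means [2], [4] tolerate scattered faults, but their error grows like $\sqrt d$.

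Statisticians call these two extremes casewise and cellwise contamination [5], [6]. For casewise contamination, Diakonikolas et al. [7] and Lai et al. [8] gave efficient estimators with no, or only logarithmic, dependence on the dimension. Several works go beyond that model. Liu et al. [9] study coordinate-level corruption and exploit structure in the clean data. Hu and Reingold [10] combine corrupted rows with missing entries, whose positions are visible. Pittas and Pensia [11] combine corrupted rows with perturbations of limited magnitude.

These results leave a basic question open. Suppose that every worker may have false entries, of any magnitude and in unknown places. Which restrictions on those places allow a dimension-free defense, and can the server exploit a restriction without being told what it is? We answer both parts. Our contributions are:

- We give an algorithm, ECOR, with dimension-free error against every fault matrix of bounded VC dimension and every α < 1/2. The attacker may choose the matrix after seeing all gradients. We also derive a convergence guarantee for training.
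- We prove lower bounds that match the error and, for fixed α, the order of the exponent in the number of workers. We also show that bounded variance cannot replace light tails.
- We obtain a dichotomy. The unrestricted model forces error of order $\sqrt d$, while every restriction that forbids a fixed submatrix admits a polynomial-time defense with error independent of $d$.

We use several earlier ideas. Measuring spread by the means of subsets is the resilience criterion of Steinhardt et al. [12]. Certifying it by sums of squares follows Hopkins and Li [13] and Kothari et al. [14]. Lemma 2 extends the argument by which Diakonikolas, Hopkins, Pensia and Tiegel [15] certify sub-Gaussian moments. Enclosing the columns of a matrix in an ellipsoid comes from the theory of factorization norms [16]. Our new steps are to build a suitable ellipsoid from the VC dimension alone, to certify the noise after adversarial masking, and to combine the two in one convex program.

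## 2 Problem Definition and Analysis

### 2.1 Problem Definition

Worker $i$ computes $g_i=\mu+X^i\in\mathbb R^d$, where μ is the true gradient. The noise vectors are independent and **σ-sub-Gaussian**:
$$\mathbb E\exp\langle v,X^i\rangle\le\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\mathbb R^d .$$
They need not be identically distributed, and their coordinates may be dependent. The server receives a matrix $Y\in\mathbb R^{n\times d}$.

A set of $k$ columns of a 0/1 matrix is *shattered* if the rows show all $2^k$ patterns on it. The *VC dimension* of the matrix is the largest size of a shattered set.

**Definition 1** (**$(\alpha,V)$-attack**). Let $0<\alpha<1/2$ and let $V\ge1$ be an integer. After seeing all gradients, the attacker chooses a fault matrix $M\in\{0,1\}^{n\times d}$ with VC dimension at most $V$ and at most $\alpha n$ ones in each column. Then $Y_{ij}=(g_i)_j$ where $M_{ij}=0$, and $Y_{ij}$ is arbitrary where $M_{ij}=1$.

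The attacker may leave exposed entries unchanged, so the actual errors only have to be covered by such a matrix. The case $V=d$ is the unrestricted generalized Byzantine model.

Superscripts denote rows of a matrix and subscripts denote columns. The vector $v_S$ is $v$ with its coordinates outside $S$ set to zero. For $a,b\in\mathbb R^n$ we write $[a,b]=\frac1n\sum_i a_ib_i$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Byzantine Cases

The following faults are covered, subject to the limit of $\alpha n$ per coordinate.

**Compromised workers.** Every row of $M$ is all zeros or all ones, so $V\le 1$.

**Hardware faults.** If each worker has at most $s$ false coordinates, then $V\le s$. The one bit attack of [1], carried out by all workers at once, has $V\le1$.

**Communication faults.** If each upload has at most $s$ corrupted bursts, of any lengths, then $V\le2s$.

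**Hidden structure.** If the coordinates form $k$ unknown groups, each with its own faulty workers, then $V\le k$. If each worker suffers one of $K$ unknown patterns, then $V\le\log_2K$. If an entry is exposed when $\langle a_i,b_j\rangle>0$, for hidden features $a_i,b_j\in\mathbb R^k$, then $V\le k$.

By Sauer's lemma, a union of a bounded number of such patterns still has bounded VC dimension.

The standard rules already struggle at $V=1$. Let every worker add a large number to one coordinate, with the chosen coordinates spread evenly. Every point in the convex hull of the uploads then has a large coordinate sum. So FABA, VBOR, Krum and the geometric median have unbounded error, an obstruction noted for such rules in [2]. On the other hand, with noise $N(0,\sigma^2I)$, compromised workers can shift every coordinate-wise median by order $\alpha\sigma$. This gives total error of order $\alpha\sigma\sqrt d$.

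## 3 ECOR Algorithm Details

### 3.1 Overview

ECOR deletes some entries in each coordinate and averages the rest, choosing the deletions to make the remaining data as concentrated as possible. Unrestricted deletion could itself introduce a bias of order $\sqrt d$. We therefore require the deletion vectors of all coordinates to lie in one common ellipsoid, taken from a class of ellipsoids that correlate little with sub-Gaussian noise.

To make the search convex we use pseudo-expectations. A *pseudo-expectation of degree $k$* is a linear functional $\tilde E$ on polynomials of degree at most $k$, with $\tilde E1=1$ and $\tilde Eh^2\ge0$. It satisfies an equation $e=0$ if $\tilde E[he]=0$, and an inequality $e\ge0$ if $\tilde E[h^2e]\ge0$. These conditions range over all $h$ allowed by the degree. Evaluation at a feasible point is an example. Every pseudo-expectation obeys the Cauchy–Schwarz inequality.

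Fix an even integer $p\ge4V$ and put
$$\lambda=24\,\alpha^{1/2-V/p}\le24 .$$
Let $\mathcal A$ be the convex hull of the $n\times n$ matrices
$$\beta^{-2+2/p}\,\tilde E[yy^\top],\qquad \beta\in\{1/n,2/n,\dots,1\}, \tag{1}$$
where $\tilde E$ has degree $2p+2$ and satisfies $y_i^2=y_i$ and $\sum_iy_i=\beta n$. This is a compact convex set of positive semidefinite matrices. For every nonempty $R\subseteq\{1,\dots,n\}$, it contains $a_Ra_R^\top$, where
$$a_R=(|R|/n)^{-1+1/p}\,\mathbf 1_R .$$
We measure the spread of a positive semidefinite $n\times n$ matrix $G$ by
$$\Psi(G)=\max_{A\in\mathcal A}\operatorname{tr}(AG)/n^2 .$$

---

**Algorithm 1** ECOR (server side)

**Input:** The uploads $Y$ and the parameters $\alpha,V,p$.

**Output:** The aggregate $\hat\mu$.

1. For each coordinate $j$, introduce a variable θ, deletion variables $z_1,\dots,z_n$, and residuals $r_i=(1-z_i)(Y_{ij}-\theta)$.
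2. Let $\tilde E_j$ range over the degree-4 pseudo-expectations satisfying
$$z_i^2=z_i,\qquad [\mathbf 1,z]\le\alpha,\qquad[\mathbf 1,r]=0,\qquad\theta^2\le\max_iY_{ij}^2 .$$
3. Over $\tilde E_1,\dots,\tilde E_d$ and $A\in\mathcal A$, minimize $\Psi\big(\sum_j\tilde E_j[rr^\top]\big)$ subject to
$$\tilde E_j[zz^\top]\preceq\lambda^2A\quad\text{for every }j. \tag{2}$$
4. Return $\hat\mu_j=\tilde E_j\theta$ for $j=1,\dots,d$.

---

The feasible set is compact and has a semidefinite description of size $d\,n^{O(p)}$. The objective is convex and is evaluated by a semidefinite program. Thus the running time is $\operatorname{poly}(d,n^p)$. As is customary for sum-of-squares algorithms, we suppress numerical precision. The algorithm does not use σ.

### 3.2 Convergence Guarantee

We need two facts about a family $\mathcal F$ of subsets of $\{1,\dots,d\}$ with VC dimension at most $V$. Sauer's lemma [17] gives $|\mathcal F|\le(d+1)^V$. Haussler's theorem [18] says that, for any probability measure $q$ and $0<\epsilon\le1$, an ε-separated subfamily in the distance $q(S\triangle T)$ has at most $e(V+1)(2e/\epsilon)^V$ members. Taking $q_j=v_j^2$ for a unit vector $v$, we obtain:
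$$\{v_S:S\in\mathcal F\}\text{ contains a Euclidean }\epsilon\text{-net of size at most }(2e/\epsilon)^{2V}. \tag{3}$$

We first show that the true fault matrix satisfies constraint (2).

**Lemma 1.** *For every fault matrix of an $(\alpha,V)$-attack, there is $A^*\in\mathcal A$ with $M_jM_j^\top\preceq\lambda^2A^*$ for all $j$.*

*Proof.* We first prove that every real $n\times d$ matrix $U$ satisfies
$$\sum_j[M_j,U_j]^2\le\lambda^2H^2,\qquad H^2:=\max_R\sum_j[a_R,U_j]^2 . \tag{4}$$
By the definition of $H$, every set $R$ of $\beta n$ rows has $\|\frac1n\sum_{i\in R}U^i\|\le H\beta^{1-1/p}$.

Suppose a map $i\mapsto t(i)\in\mathbb R^d$ takes at most $N$ values, and takes the value $t_\ell$ on a fraction $\beta_\ell$ of the rows. Cauchy–Schwarz and $\sum_\ell\beta_\ell^{1-2/p}\le N^{2/p}$ give
$$\frac1n\sum_i\langle t(i),U^i\rangle\le H\sum_\ell\|t_\ell\|\beta_\ell^{1-1/p}\le HN^{1/p}\Big(\frac1n\sum_i\|t(i)\|^2\Big)^{1/2}. \tag{5}$$

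Fix a unit vector $v$, and let $S_i$ be the support of row $i$ of $M$. The column constraint gives $\frac1n\sum_i\|v_{S_i}\|^2\le\alpha$. For $\epsilon_k=2^{-k}\sqrt\alpha$, take an $\epsilon_k$-net $\mathcal N_k$ of $\{v_{S_i}\}$ as in (3). For a large enough $K$, the net $\mathcal N_K$ is the whole set. Put $t_K(i)=v_{S_i}$, and recursively let $t_{k-1}(i)$ be a nearest point of $\mathcal N_{k-1}$ to $t_k(i)$, with ties broken by a fixed rule.

The increment $t_k-t_{k-1}$ takes at most $|\mathcal N_k|$ values, each of norm at most $2\epsilon_k$. Also $\|t_0(i)-v_{S_i}\|\le2\epsilon_0$, so $t_0$ has root mean square norm at most $3\epsilon_0$. Apply (5) to $t_0$ and to each increment. Since $2V/p\le1/2$,
$$\begin{aligned}
\sum_jv_j[M_j,U_j]=\frac1n\sum_i\langle v_{S_i},U^i\rangle
&\le3H\sum_{k\ge0}\epsilon_k(2e/\epsilon_k)^{2V/p}\\
&\le\frac{3\sqrt{2e}}{1-2^{-1/2}}\,\alpha^{1/2-V/p}H\le\lambda H .
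\end{aligned}$$
Maximizing over $v$ proves (4).

Now let $Q_1,\dots,Q_d$ be positive semidefinite $n\times n$ matrices. Write each $Q_j$ as a sum of matrices $xx^\top$, and repeat column $j$ of $M$ once for each summand. Repeating columns increases neither the VC dimension nor the column sums. Hence (4), with these vectors $x$ as the columns of $U$, gives
$$\sum_jM_j^\top Q_jM_j\le\lambda^2\max_{A\in\mathcal A}\sum_j\operatorname{tr}(AQ_j).$$
Apply the minimax theorem to $\mathcal A$ and the compact convex set of tuples $(Q_j)$ with total trace one. It gives a single $A^*$ such that
$$\sum_j\operatorname{tr}\big((\lambda^2A^*-M_jM_j^\top)Q_j\big)\ge0$$
for all such tuples. Therefore each $\lambda^2A^*-M_jM_j^\top$ is positive semidefinite. □

Let $X$ be the noise matrix, and let $W$ be $X$ with the exposed entries set to zero:
$$W_{ij}=(1-M_{ij})X_{ij}.$$
The attacker chooses $M$ after seeing $X$, so the rows of $W$ may be dependent and biased. Their moments are nevertheless controlled.

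**Lemma 2.** *Let $0<\delta<1/2$ and $n\ge(d+p+\ln(1/\delta))^{Cp}$. Put $B=C\sigma\sqrt p$. With probability at least $1-\delta$, both of the following hold.*

*(a) The mean $\bar X=\frac1n\sum_iX^i$ satisfies $\|\bar X\|\le C\sigma\sqrt{(d+\ln(1/\delta))/n}$.*

*(b) For every $M$ of VC dimension at most $V$, and every degree-$p$ pseudo-expectation $L$ in variables $u\in\mathbb R^d$,*
$$\frac1n\sum_iL\langle u,W^i\rangle^p\le B^p\,L\|u\|^p . \tag{6}$$

The proof is in the Appendix. We next convert this moment bound into a bound on the spread.

**Lemma 3.** *If $W$ satisfies (6) for every $L$, then $\Psi(WW^\top)\le B^2$.*

*Proof.* Take β and $\tilde E$ as in (1), and put
$$u=\frac1n\sum_iy_iW^i,\qquad b_i=\langle u,W^i\rangle,\qquad h=\|u\|^2/\beta .$$
We must show $\tilde E\|u\|^2\le\beta^{2-2/p}B^2$.

The binary form $b^p-pbh^{p-1}+(p-1)h^p$ is nonnegative by convexity, so it is a sum of squares. Substitute $b=b_i$, multiply by $y_i^2$, average over $i$, and apply $\tilde E$. The degree is at most $2p+2$. The constraints on $y$ and the identity $\frac1n\sum_iy_ib_i=\beta h$ give
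$$\beta\,\tilde Eh^p\le\frac1n\sum_i\tilde E[y_ib_i^p]\le\frac1n\sum_i\tilde Eb_i^p\le B^p\,\tilde E\|u\|^p .$$
The middle step uses $1-y_i=(1-y_i)^2$. The last step is (6), which applies because $u$ is linear in $y$. By Cauchy–Schwarz,
$$\tilde E\|u\|^{2p}\le\beta^{p-1}B^p\big(\tilde E\|u\|^{2p}\big)^{1/2},$$
so $\tilde E\|u\|^{2p}\le\beta^{2p-2}B^{2p}$.

Finally, use the same binary form with $b=\|u\|^2$ and with the constant $\tilde E\|u\|^2$ in place of $h$. It gives $(\tilde E\|u\|^2)^p\le\tilde E\|u\|^{2p}$, and the claim follows. □

We can now prove the main result.

**Theorem 1.** *Let $p\ge4V$ be even, let $0<\delta<1/2$, and let $n\ge(d+p+\ln(1/\delta))^{Cp}$. With probability at least $1-\delta$, simultaneously for all $(\alpha,V)$-attacks, ECOR satisfies $\|\hat\mu-\mu\|\le\sigma\Delta$, where*
$$\Delta=\frac{C}{1-2\alpha}\left(\sqrt p\;\alpha^{1/2-V/p}+\sqrt{\frac{d+\ln(1/\delta)}n}\right). \tag{7}$$
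*The first term in parentheses is $O(\sqrt V)$ for $p=4V$. It is $O(\sqrt{\alpha V\ln(1/\alpha)})$ for $p=4V\lceil\ln(1/\alpha)\rceil$.*

*Proof.* Work on the event of Lemma 2, and set $\mathcal E=\|\bar X\|+\lambda B$. Lemma 3 gives $\Psi(WW^\top)\le B^2$. Applied to the zero fault matrix, it also gives $\Psi(XX^\top)\le B^2$. By Lemma 1,
$$\sum_j[M_j,X_j]^2\le\lambda^2\operatorname{tr}(A^*XX^\top)/n^2\le\lambda^2B^2 .$$
Since $[\mathbf 1,W_j]=\bar X_j-[M_j,X_j]$, we get
$$\Big(\sum_j[\mathbf 1,W_j]^2\Big)^{1/2}\le\mathcal E . \tag{8}$$

*(A feasible solution.)* Let $K_j=\mathbf 1-M_j$. In coordinate $j$, take $z=M_j$ and let θ be the mean of the unexposed entries. Together with $A^*$, this is feasible. Here $\theta=\mu_j+e_j$, where $e_j=[\mathbf 1,W_j]/[\mathbf 1,K_j]$. Thus $\|e\|\le2\mathcal E$ by (8), and the residual vector is $W_j-e_jK_j$.

For a pseudo-expectation in (1), we have $\tilde E[y_iy_l]=\tilde E(y_iy_l)^2\ge0$. Hence $\tilde E[K_j,y]^2\le\beta^2$, and so $K_j^\top AK_j/n^2\le1$ for every $A\in\mathcal A$. The map $U\mapsto\sqrt{\Psi(UU^\top)}$ is a maximum of seminorms, so it obeys the triangle inequality. This feasible solution therefore has objective value at most $(B+2\mathcal E)^2$. In particular, the optimal solution satisfies
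$$\Psi(G)\le(B+2\mathcal E)^2,\qquad G=\sum_j\tilde E_j[rr^\top]. \tag{9}$$

*(Accuracy of the optimal solution.)* For tuples $h=(h_j)$ of polynomials of degree at most two, define the seminorm
$$\|h\|_*=\Big(\sum_j\tilde E_jh_j^2\Big)^{1/2}.$$
Let $\kappa_j=[K_j,\mathbf 1-z]$, the fraction of entries that are both unexposed and kept. Since $Y_{ij}=\mu_j+X_{ij}$ at unexposed entries, we have the polynomial identity
$$(\theta-\mu_j)\kappa_j=[\mathbf 1,W_j]-[z,W_j]-[\mathbf 1,r]+[M_j,r]. \tag{10}$$
We bound the seminorm of each term on the right.

- The first is at most $\mathcal E$, by (8).
- The square of the second is at most $\lambda^2\Psi(WW^\top)\le\lambda^2B^2$, by (2).
- The third is zero, by the constraint $[\mathbf 1,r]=0$.
- The square of the fourth is at most $\lambda^2\operatorname{tr}(A^*G)/n^2\le\lambda^2(B+2\mathcal E)^2$, by Lemma 1 and (9).

As $\lambda B\le\mathcal E$ and $\lambda\le24$, the left side of (10) has seminorm at most $51\mathcal E$.

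On the other hand,
$$\kappa_j-(1-2\alpha)=(\alpha-[\mathbf 1,M_j])+(\alpha-[\mathbf 1,z])+[M_j,z].$$
After multiplication by $(\theta-\mu_j)^2$, each term on the right has nonnegative pseudo-expectation. For the last term this uses $z_i=z_i^2$. Cauchy–Schwarz now gives
$$(1-2\alpha)\|\theta-\mu\|_*^2\le\sum_j\tilde E_j\big[(\theta-\mu_j)^2\kappa_j\big]\le51\,\mathcal E\,\|\theta-\mu\|_* .$$
Hence $\|\hat\mu-\mu\|\le\|\theta-\mu\|_*\le51\mathcal E/(1-2\alpha)$, which is (7). □

The attacker may choose a new fault matrix in every training iteration.

**Theorem 2.** *Let the cost $F$ be nonnegative with Λ-Lipschitz gradient. At iteration $t$, conditionally on the past, suppose the workers satisfy Section 2.1 with $\mu=\nabla F(w_t)$ and $\sigma^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2$. Let $n$ and Δ be as in Theorem 1, and assume $\Delta\sigma_1<1$. Update $w_{t+1}=w_t-\hat\mu_t/\Lambda$. Under any sequence of $(\alpha,V)$-attacks, with probability at least $1-T\delta$,*
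$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|^2\le\frac{2\Lambda F(w_0)/T+\Delta^2\sigma_0^2}{1-\Delta^2\sigma_1^2}.$$

*Proof.* Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2-\|\hat\mu_t-\nabla F(w_t)\|^2}{2\Lambda}.$$
By a union bound, the conclusion of Theorem 1 holds at all $T$ iterations with the stated probability. Insert it, sum over $t$, and rearrange. □

### 3.3 Remarks

First, ECOR never computes a VC dimension or searches through fault families. The VC dimension enters only through $p$ and λ.

Second, the convergence theorems of [1] compare the full Euclidean radius of the honest gradients with the gradient norm. For isotropic Gaussian noise, that radius is about $\sigma\sqrt d$. Theorem 2 involves only the noise level in a single direction.

Third, ECOR is a tractability result and is not a practical substitute for FABA on large networks. Its running time is a polynomial of high degree, and it needs many more workers than dimensions. The next section shows that the latter requirement applies to every defense against this class of attacks.

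## 4 Lower Bound Details

### 4.1 Overview

All our lower bounds use one attack. The honest gradients are sparse, and the attacker replaces their nonzero entries by zero. The server cannot distinguish this from a round in which every gradient really is zero. The bounds hold for randomized rules with unlimited computation.

We say that an attacker *forces error $\ell$* if, for every rule, some allowed gradient distribution and attack make the error at least $\ell$ with probability at least $0.4$. Throughout this section, assume $n\ge6\ln(10d)/\alpha$.

### 4.2 Impossibility Guarantee

**Lemma 4.** *Let $Z$ have an allowed gradient distribution, with $\Pr(Z_j\ne0)\le\alpha/2$ for every $j$. Suppose the zero matrix has the structure required of a fault matrix, and the support matrix of $n$ independent copies of $Z$ has it with probability at least $0.9$. Then the attacker forces error $\|\mathbb EZ\|/2$.*

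*Proof.* By the Chernoff bound, some column has more than $\alpha n$ nonzero entries with probability at most $de^{-\alpha n/6}\le0.1$. So with probability at least $0.8$, the attacker can present $Y=0$.

The same input arises without an attack when all gradients are zero. On this input, for at least one of the two means $0$ and $\mathbb EZ$, the output is at distance at least $\|\mathbb EZ\|/2$ with probability at least $1/2$. □

**Theorem 3.** *In (i)–(iii), the noise is σ-sub-Gaussian.*

*(i) **Every family.** Let $\mathcal F$ be any family of subsets of the coordinates with VC dimension $V$. There is a set $D$ such that an attacker using only row supports $S\cap D$, with $S\in\mathcal F$, forces error $\alpha\sigma\sqrt V/2$.*

*(ii) **Optimal error.** If $d\ge V\lceil2/\alpha\rceil$, then $(\alpha,V)$-attacks force error $c\sigma\sqrt{\alpha V\ln(1/\alpha)}$.*

*(iii) **Number of workers.** If $d\ge(2/\alpha)^4$ and $n\le d^{V/4-2}$, then $(\alpha,V)$-attacks force error $\sigma d^{1/4}$.*

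*(iv) **Light tails.** Suppose the noise is only required to have covariance at most $\sigma^2I$. If $d=q^2$ for a prime $q\ge2/\alpha$, then $(\alpha,2)$-attacks force error $\sigma d^{1/4}/2$, however large $n$ is.*

*Proof.* We apply Lemma 4 four times.

(i) Let $D$ be a shattered set of size $V$. On $D$, let the coordinates of $Z$ be independent, each equal to $2\sigma$ with probability $\alpha/2$ and to zero otherwise. Set the other coordinates to zero. By Hoeffding's lemma, $Z-\mathbb EZ$ is σ-sub-Gaussian. Every subset of $D$ is an allowed support, and $\|\mathbb EZ\|=\alpha\sigma\sqrt V$.

(ii) Take $V$ disjoint blocks of $b=\lceil2/\alpha\rceil$ coordinates. Independently in each block, set one uniformly random coordinate of $Z$ to $\tau=c\sigma\sqrt{\ln b}$. Set all other coordinates to zero. For a unit vector $v\in\mathbb R^b$ and a uniform index $J$, convexity gives
$$\mathbb E\exp(v_J^2\ln b)\le\frac1b\sum_j\big(1+(b-1)v_j^2\big)\le2 .$$
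By the standard equivalence of sub-Gaussian conditions [19, Sections 2.5–2.6], $v_J-\mathbb Ev_J$ is $(C/\sqrt{\ln b})$-sub-Gaussian. The blocks are independent, so $Z-\mathbb EZ$ is σ-sub-Gaussian for small enough $c$. Each row has $V$ nonzero entries, so the VC dimension is at most $V$. Finally, $\|\mathbb EZ\|=\tau\sqrt{V/b}$.

(iii) Let all coordinates of $Z$ be independent, each equal to $2\sigma$ with probability $d^{-1/4}$ and to zero otherwise. Again $Z-\mathbb EZ$ is σ-sub-Gaussian, and $\|\mathbb EZ\|=2\sigma d^{1/4}$. If $V+1$ columns are shattered, then $V+1$ distinct rows show the patterns with exactly one zero on those columns. A union bound over the columns and rows bounds the probability of this by
$$\big(d\cdot n\cdot d^{-V/4}\big)^{V+1}\le d^{-V-1}\le0.1 .$$

(iv) Identify the coordinates with the points of the affine plane over $\mathbb F_q$. Let $Z$ be $\sigma\sqrt q$ times the indicator of a uniformly random line. A point lies on the line with probability $1/q$, and two distinct points do so with probability $1/(q^2+q)$. Therefore
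$$\operatorname{Cov}(Z)=\sigma^2q\left(\frac{I}{q+1}-\frac{\mathbf 1\mathbf 1^\top}{q^2(q+1)}\right)\preceq\sigma^2I .$$
Three shattered points would have to be collinear, but then no line contains exactly two of them. So the VC dimension is at most two. Finally, $\|\mathbb EZ\|=\sigma\sqrt q$. □

Combining the upper and lower bounds gives the dichotomy.

**Corollary 1.** *Fix $0<\alpha<1/2$. Let $\mathcal M$ be a class of 0/1 matrices that is closed under taking submatrices and under permuting rows and columns. Restrict the attacker to fault matrices in $\mathcal M$ with at most $\alpha n$ ones per column. Exactly one of the following holds.*

1. *The class contains every 0/1 matrix, and the attacker forces error $\alpha\sigma\sqrt d/2$, however many workers there are.*
2. *The class omits some matrix. Then, given at least a polynomial number of workers in $d$, ECOR runs in polynomial time and has error at most $C_{\mathcal M,\alpha}\,\sigma$ with probability at least $0.99$.*

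*Proof.* The first case is Theorem 3(i) with $V=d$.

Suppose instead that an $a\times b$ matrix $P$ is omitted, and put $V=b+\lceil\log_2a\rceil$. If a member of $\mathcal M$ had $V$ shattered columns, we could choose $a$ distinct rows whose patterns on them are the rows of $P$ followed by distinct binary labels. Then $P$ would belong to $\mathcal M$. So all members have VC dimension less than $V$, and Theorem 1 applies with $p=4V$. □

### 4.3 Remarks

For $\alpha\le1/3$, $d\ge V\lceil2/\alpha\rceil$ and large $n$, Theorems 1 and 3(ii) identify the optimal error as
$$\Theta\big(\sigma\sqrt{\alpha V\ln(1/\alpha)}\big).$$
The lower bound changes only $V$ coordinates per worker. Up to a constant factor, this extension of the one bit attack is therefore the worst attack of VC dimension $V$.

For fixed α and large fixed $V$, the number of workers needed for dimension-free error is $d^{\Theta(V)}$. We do not claim that the factor $1/(1-2\alpha)$ is optimal. We also leave open whether the sharp dependence on α can be reached with an exponent in the running time that does not depend on α.

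## 5 Conclusion

The VC dimension of the fault matrix determines whether generalized Byzantine attacks can be resisted without a loss that grows with the model dimension. When it is bounded, one convex program gives dimension-free error for every α < 1/2, without knowing the fault pattern and without any fully correct worker. Our lower bounds show that the error is optimal for α bounded away from 1/2. They also show that the polynomial number of workers cannot be avoided and that the tail assumption cannot be weakened to bounded variance.

## Appendix: Proof of Lemma 2

By scaling, assume $\sigma=1$. We use two published results.

**Dudley's tail bound** [19, Theorem 8.1.6]. Let ξ be 1-sub-Gaussian, and let $T\subset\mathbb R^d$ be a finite set containing $0$, with Euclidean covering numbers $N(T,\epsilon)$. For $s\ge0$, with probability at least $1-2e^{-s^2}$,
$$\max_{t\in T}|\langle t,\xi\rangle|\le C\Big(\int_0^\infty\sqrt{\ln N(T,\epsilon)}\,d\epsilon+s\operatorname{diam}T\Big).$$

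**Talagrand's majorizing measure theorem** [20]. Let $T\subset\mathbb R^d$ be compact and let γ be a standard Gaussian vector. There are subsets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ such that
$$\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,T_k)\le C\,\mathbb E\sup_{t\in T}\langle t,\gamma\rangle .$$

*(A seminorm.)* For a degree-$p$ pseudo-expectation $L$, put $P(x)=L\langle u,x\rangle^p$. For fixed $x$, the polynomial $\|x\|^p\|u\|^p-\langle u,x\rangle^p$ is a sum of squares in $u$. Hence
$$0\le P(x)\le\|x\|^pL\|u\|^p .$$
If $L\|u\|^p=0$, then (6) is trivial. Otherwise we may rescale $u$ so that $L\|u\|^p=1$. Let $\mathcal P$ be the set of the resulting forms $P$.

Each $P\in\mathcal P$ is convex, because its second derivative in a direction $x'$ is
$$p(p-1)\,L\big[\langle u,x\rangle^{p-2}\langle u,x'\rangle^2\big]\ge0 .$$
It is also even and homogeneous of degree $p$. So $P^{1/p}$ is a seminorm dominated by the Euclidean norm. Write
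$$P(x)^{1/p}=\sup_{t\in T}\langle t,x\rangle,$$
where $T$ is a compact symmetric subset of the unit ball. Since $\mathbb EP(\gamma)=(p-1)!!\le p^{p/2}$, we have $\mathbb E\sup_{t\in T}\langle t,\gamma\rangle\le\sqrt p$.

*(One family.)* Fix $P\in\mathcal P$, a nonempty family $\mathcal F$ of VC dimension at most $V$, and a 1-sub-Gaussian vector ξ. We claim that
$$\mathbb E\max_{S\in\mathcal F}P(\xi_S)\le(Cp)^{p/2}. \tag{11}$$
Define the random seminorm $\Phi(t)=\max_{S\in\mathcal F}|\langle t_S,\xi\rangle|$. Then $\max_SP(\xi_S)=\sup_{t\in T}\Phi(t)^p$. For each fixed $t$, Dudley's bound and (3) give
$$\Pr\big(\Phi(t)>C\|t\|(\sqrt V+s)\big)\le2e^{-s^2}. \tag{12}$$

Take the sets $T_k$ from Talagrand's theorem, and choose $k_0$ with $p\le2^{k_0}<2p$. Let $s\ge2$. Apply (12) with parameter $s2^{k_0/2}$ to every point of $T_{k_0}$. For each $k>k_0$, apply it with parameter $s2^{k/2}$ to every difference of a point of $T_k$ and a point of $T_{k-1}$. The total failure probability is at most
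$$\sum_{k\ge k_0}2\cdot2^{2^{k+1}}e^{-s^22^k}\le Ce^{-s^2p/2}.$$
Suppose none of these bounds fails. Let $\pi_kt$ be a nearest point of $T_k$ to $t$, so that $\pi_kt\to t$. Since $V\le2^{k_0}$, every $t\in T$ satisfies
$$\Phi(t)\le Cs\Big(2^{k_0/2}+\sum_{k>k_0}2^{k/2}\|\pi_kt-\pi_{k-1}t\|\Big)\le Cs\sqrt p .$$
Integrating this tail bound over $s$ proves (11).

*(All families and all pseudo-expectations.)* A $1/2$-net of the unit sphere shows that $\Pr(\|\xi\|>C(\sqrt d+s))\le e^{-s^2}$ for every 1-sub-Gaussian ξ. Applied to $\sqrt n\,\bar X$, this proves (a) with failure probability at most $\delta/3$. Applied to the rows, it shows that, except with probability $\delta/3$,
$$\max_i\|X^i\|\le\rho,\qquad\rho^2=C(d+\ln(3n/\delta)).$$

The set $\mathcal P$ lies in the unit ball of a space of dimension at most $d^p$, under the norm $\sup_{\|x\|\le1}|P(x)|$. It therefore contains a $\rho^{-p}$-net $\mathcal P_0$ of size at most $(3\rho^p)^{d^p}$. By Sauer's lemma, there are at most $2^{d(d+1)^V}$ nonempty families of VC dimension at most $V$.

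For each $P\in\mathcal P_0$ and each such family $\mathcal F$, consider the variables
$$\max_{S\in\mathcal F}P\big((X^i)_S\big)\cdot\mathbf 1\{\|X^i\|\le\rho\},\qquad i=1,\dots,n .$$
They are independent, lie in $[0,\rho^p]$, and have means bounded by (11). By Hoeffding's inequality, their average exceeds $(Cp)^{p/2}+1$ with probability at most $\exp(-2n/\rho^{2p})$.

Put $D=d+p+\ln(1/\delta)$. From $\ln n\le4p\,n^{1/(4p)}$ we get $\rho^2\le CDn^{1/(4p)}$. Thus
$$2n/\rho^{2p}\ge n^{3/4}(CD)^{-p},$$
while the logarithm of the number of pairs $(P,\mathcal F)$ is at most $(CD)^{2p}n^{1/8}$. If $n\ge D^{C'p}$ for a large enough absolute constant $C'$, the union bound over all pairs has failure probability at most $\delta/3$.

Passing from $\mathcal P_0$ to $\mathcal P$ changes each value by at most one on the ball of radius ρ. Hence, with probability at least $1-\delta$, statement (a) holds and
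$$\frac1n\sum_i\max_{S\in\mathcal F}P\big((X^i)_S\big)\le(Cp)^{p/2}+2$$
for all $P\in\mathcal P$ and all nonempty $\mathcal F$ of VC dimension at most $V$.

Given $M$, let $\mathcal F$ consist of the complements of its row supports. This family has the same VC dimension as $M$, and each $W^i$ equals $(X^i)_S$ for some $S\in\mathcal F$. This proves (b). □
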